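# Universal Anchoring Controllers and the Holonomy of a Template

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anchoring controller is *universal* if it makes a template's state space locally exponentially attracting whichever bounded template runs in parallel with it. Consider a smooth mechanical system in which the template actuates all tangential directions and the anchor actuates the rest. This paper shows that a smooth, memoryless, universal state feedback exists exactly when every holonomy eigenvalue of a connection on the normal bundle has modulus one, and that one scalar controller state always suffices. For a rigid quadruped torso, the criterion fails exactly when pitch is the intermediate axis. Every smooth memoryless anchor is then defeated by a somersaulting template, which disproves a conjecture of Greco and Koditschek. For a rigid torso of known inertia, in sustained stance with unlimited torque, an anchor with one filter state gives convergence outside a single null set for all templates with bounded pitch momentum. No filter is needed when the pitch moment is strictly the largest or the smallest.

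## I. Universal Anchoring Controllers

The appeal of parallel composition is that an anchor [1] can be designed once and reused under every behavior. Greco and Koditschek [2], [3] built such an anchor for the sagittal plane of a quadruped and conjectured that it gives almost global convergence whatever the template does. This paper asks when *any* controller can offer a template-independent guarantee.

Let $Q$ be a configuration manifold with its kinetic energy metric, let $N\subset Q$ be a connected embedded submanifold, and consider the smooth system

$$\nabla_{\dot q}\dot q=F(q,\dot q)+u+a. \tag{1}$$

Assume that $TN$ is invariant when $u=a=0$. The template acceleration $u$ lies in a distribution $E$ with $E|_N=TN$. The anchor acceleration $a$ lies in a distribution complementary to $TN$ along $N$. A *template* is any rule for choosing $u$, and it may depend on time, on the full state, and on states of its own. A *memoryless anchor* is a smooth feedback $a(q,\dot q)$, defined near $TN$, that vanishes on $TN$.

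Let $\nu=TQ|_N/TN$ be the normal bundle, with a bar denoting projection onto it. Define the *template connection* on $\nu$ by

$$D_Y\bar Z=\overline{[Y,Z]},\qquad Y \text{ a section of } E. \tag{2}$$

Its parallel transport describes how motions tangent to $E$ carry a small displacement from $N$. It depends only on the inertia and the directions of the template's forces. Write $H_c$ for its holonomy around a smooth loop $c:\mathbb R/\mathbb Z\to N$, and $\rho$ for spectral radius.

In a tubular neighborhood write $q=(z,x)$ with $z\in N$ and $x\in\nu_z$. Set $p=D_tx$ and $w=(x,p)$, so that $TN=\{w=0\}$. Call an anchor *universal* if, for every compact $\mathcal K\subset TN$ and every $b>0$, there are $\delta,C,\lambda>0$ such that

$$|w(0)|\le\delta\quad\Longrightarrow\quad |w(t)|\le Ce^{-\lambda t}|w(0)|$$

for as long as $(z,\dot z)\in\mathcal K$ and $|u|\le b$. The constants may depend on $\mathcal K$ and $b$, but the anchor may not.

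An *$n$-lap timing* of $c$ is a periodic motion $z(t)=c(\theta(t))$ with $\theta$ smooth, $\dot\theta>0$ and $\theta(t+T)=\theta(t)+n$. It solves (1) for a periodic $u$. Let $M$ denote the period map of the linearized equation for $w$ along it.

**Theorem 1.** *For every loop $c$,*

$$\min_{\text{memoryless anchors}}\ \ \sup_{n\ge1,\ n\text{-lap timings of }c}\ \rho(M)^{1/n}=\rho(H_c). \tag{3}$$

*A universal memoryless anchor exists if and only if all eigenvalues of all $H_c$ have modulus one. Otherwise, every memoryless anchor leaves $TN$ Lyapunov unstable under some periodic template.*

**Theorem 2.** *Every system (1) has a smooth universal anchor with one scalar state $k\ge1$, driven only by $(z,\dot z)$. The constants may also depend on a bound for $k(0)$.*

The conjecture concerns the orientation of a rigid torso. As in [3], let $y=[0,1,0]^T$, let $R$ map the stance frame to the body frame, and let $I_B=\mathrm{diag}(I_1,I_2,I_3)$ list the roll, pitch and yaw moments. With $\gamma=Ry$ and body angular velocity $\Omega$,

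$$\dot\gamma=\gamma\times\Omega,\qquad I_B\dot\Omega=I_B\Omega\times\Omega+u\gamma+\tau,\qquad \tau\cdot\gamma=0. \tag{4}$$

Here $u$ is the template's pitch torque, $\tau$ is the anchoring torque, and $N$ is the circle of pitches $\mathcal P=\{\gamma=y\}$. The controller of [3] is a memoryless anchor. Let $\ell=\gamma\cdot I_B\Omega$ be the pitch momentum.

**Theorem 3.** *System (4) has a universal memoryless anchor if and only if $I_2$ does not lie strictly between $I_1$ and $I_3$. Moreover:*

*(a) Suppose $I_2$ lies strictly between them. For every memoryless anchor on $TSO(3)$ there is a smooth time-periodic template under which only a null set of initial states converges to $T\mathcal P$. This template keeps $\ell$ bounded and has a limit cycle that attracts almost all of $T\mathcal P$.*

*(b) Suppose $I_2$ is strictly the largest or strictly the smallest moment. There are a universal memoryless anchor and a closed null set $\mathcal Z\subset TSO(3)$, both independent of the template, such that every solution on $[0,\infty)$ that starts outside $\mathcal Z$ and has bounded $\ell$ converges exponentially to $T\mathcal P$.*

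*(c) For every $I_B$, the conclusion of (b) holds for an anchor with the single filter state $\dot s=\ell-s$, with $\mathcal Z\subset TSO(3)\times\mathbb R$ and constants that may depend on a bound for $|s(0)|$.*

Earlier anchoring results fix the template, or a narrow class of templates, first. Total energy arguments treat equilibria [3], [4], averaging treats particular gaits [5], and Kvalheim [6] embeds any prescribed first-order vector field using a feedback built from that field. Virtual constraint designs stabilize $TN$ by input-output linearization, which in (1) would require knowledge of $u$. Holonomy appears in that theory [7], but for a connection on $TN$, where it helps decide whether the constrained dynamics are Lagrangian. I know of no earlier necessary and sufficient condition for universality.

Several ingredients are borrowed. Formula (2) is Bott's connection [8] when $E$ is integrable, and the lemma in Section I-B is classical [9], [10]. The dynamic gain of Theorem 2 is in the spirit of Praly [11]. Theorem 3(c) uses a filtered change of variables in the spirit of Marino and Tomei [12]. The instability of free spin about the intermediate axis is also classical [13]. The new point there is that no memoryless anchor removes it for all timings.

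The argument runs as follows. Section I-A shows that $u$ drops out of the linearized transverse dynamics when they are written with $D$. Sections I-B and I-C prove the lower bound in (3), and Section I-D builds the anchors that complete Theorems 1 and 2. Section II proves Theorem 3 and shows that one extra joint can produce the obstruction at arbitrarily small amplitude. Section III lists the limits of the results.

### A. The Transverse Dynamics

Choose local coordinates $z_j$ and a local frame of $\nu$. Since $E|_N=TN$, the distribution $E$ is spanned near $N$ by fields

$$Y_j=\partial_{z_j}+\big(A_j(z)x+O(|x|^2)\big)\cdot\partial_x .$$

Formula (2) gives $D_{\partial_{z_j}}=\partial_{z_j}-A_j$, so $p=\dot x-\sum_j\dot z_jA_jx$.

The input $u=\sum_j u_jY_j$ adds $u_j$ to $\ddot z_j$ and adds $\sum_j u_jA_jx+O(|u||x|^2)$ to $\ddot x$. The terms linear in $x$ cancel in $\dot p$. The remaining terms of $D_tp$ are smooth functions of the state, and they vanish on $TN$ by invariance. Hence

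$$D_tx=p,\qquad D_tp=-K(z,\dot z)x-S(z,\dot z)p+O(|w|^2), \tag{5}$$

where $K$ and $S$ are smooth endomorphisms of $\nu_z$ that do not depend on $u$. The remainder is uniform for $(z,\dot z)\in\mathcal K$ and $|u|\le b$.

The anchor's distribution projects isomorphically onto $\nu$. Therefore every smooth pair $(K,S)$ is produced by some memoryless anchor. In particular, the gains may grow arbitrarily fast with $|\dot z|$, and a lower bound must allow for this.

### B. Semigroups with Bounded Spectra

**Lemma.** *Let $\Sigma$ be a semigroup of invertible complex matrices, each of spectral radius at most one. In some basis all elements of $\Sigma$ are block upper triangular, with uniformly bounded diagonal blocks.*

*Proof.* Take a basis adapted to a maximal chain of $\Sigma$-invariant subspaces. The blocks in any one diagonal position, of size $m$, form an irreducible semigroup. By Burnside's theorem [9], such a semigroup spans all $m\times m$ matrices, so it contains a basis $B_1,\dots,B_{m^2}$. Every member $B$ satisfies $|\mathrm{Tr}(BB_j)|\le m$ for all $j$. The trace pairing is nondegenerate, so this bounds $B$. ∎

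### C. Holonomy as a Lower Bound

Fix a memoryless anchor and a loop $c$, and put $H=H_c$. Suppose, for a contradiction, that some $0<r<\rho(H)$ satisfies $\rho(M)\le r^n$ for all $n$-lap timings.

Transport a basis of $\nu_{c(0)}$ along $c$ for $0\le\theta\le1$. With $\varepsilon=dt/d\theta$, the linear part of (5) in this frame is

$$\frac{dw}{d\theta}=G_\varepsilon(\theta)w,\qquad G_\varepsilon=\varepsilon\begin{bmatrix}0&I\\-K&-S\end{bmatrix}, \tag{6}$$

where $K$ and $S$ are evaluated at $(c(\theta),c'(\theta)/\varepsilon)$. Returning to the original basis after a lap multiplies $w$ by $\hat H=H\oplus H$. For a step function $\varepsilon:[0,1]\to(0,1]$, define its *lap matrix* as $\hat H$ times the transition matrix of (6) over $[0,1]$.

Any concatenation of $n$ such step functions is an $L^1$ limit of smooth $n$-periodic functions with values in a fixed compact subset of $(0,1]$. By continuous dependence, every product of $n$ lap matrices has spectral radius at most $r^n$.

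Apply the lemma to the semigroup generated by the lap matrices divided by $r$. Let $\mathcal T$ be the algebra of matrices that are block upper triangular in the resulting basis, and let $\mathrm{dg}:\mathcal T\to\mathcal T$ erase the off-diagonal blocks. This map is an algebra homomorphism and preserves spectra. All lap matrices lie in $\mathcal T$, and their images under $\mathrm{dg}$ are uniformly bounded.

The next step extends this bound to parts of a lap. Let $U(\theta)$ be the fundamental matrix of (6) for $\varepsilon\equiv1$, and let $L=\hat HU(1)$. Both $L$ and $L^{-1}$ lie in $\mathcal T$. For constant $\varepsilon$, let $\Psi_\varepsilon(\theta,\sigma)$ be the transition matrix generated by

$$\tilde G_\varepsilon=U^{-1}(G_\varepsilon-G_1)U.$$

The step function equal to $\varepsilon$ on $[\sigma,\theta]$ and to $1$ elsewhere has lap matrix $L\Psi_\varepsilon(\theta,\sigma)$. Consequently

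$$\Psi_\varepsilon(\theta,\sigma)\in\mathcal T,\qquad \|\mathrm{dg}\,\Psi_\varepsilon(\theta,\sigma)\|\le C \tag{7}$$

for all $0\le\sigma\le\theta\le1$ and $0<\varepsilon\le1$. Differentiating shows that $\tilde G_\varepsilon(\theta)\in\mathcal T$.

Now set $\Delta=2(G_1-G_{1/2})$. In the splitting $(x,p)$ its top block row is $[\,0\ \ I\,]$, and $\tilde\Delta=U^{-1}\Delta U=-2\tilde G_{1/2}$ lies in $\mathcal T$. Define $\Xi_\varepsilon(\theta)\in\mathcal T$ by

$$\Xi_\varepsilon'=(\tilde G_\varepsilon-\varepsilon\tilde\Delta)\,\Xi_\varepsilon,\qquad \Xi_\varepsilon(0)=I.$$

The product $U\Xi_\varepsilon$ is the fundamental matrix of $G_\varepsilon-\varepsilon\Delta$, whose top block row is zero. Thus $L\Xi_\varepsilon(1)$ has top block row $[\,H\ \ 0\,]$, and

$$\rho\big(L\Xi_\varepsilon(1)\big)\ge\rho(H). \tag{8}$$

On the other hand, variation of constants gives

$$\Xi_\varepsilon(\theta)=\Psi_\varepsilon(\theta,0)-\varepsilon\int_0^\theta\Psi_\varepsilon(\theta,\sigma)\tilde\Delta(\sigma)\Xi_\varepsilon(\sigma)\,d\sigma .$$

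Apply $\mathrm{dg}$ to this identity. Since $\tilde\Delta$ does not depend on $\varepsilon$, (7) and Gronwall's inequality bound $\mathrm{dg}\,\Xi_\varepsilon$ uniformly. It follows that

$$\mathrm{dg}\big(L\Xi_\varepsilon(1)\big)-\mathrm{dg}\big(L\Psi_\varepsilon(1,0)\big)=O(\varepsilon).$$

Spectral radius is uniformly continuous on bounded sets. By (8), the lap matrix $L\Psi_\varepsilon(1,0)$ therefore has spectral radius above $r$ for small $\varepsilon$. This contradiction proves the lower bound in (3).

If some holonomy eigenvalue has modulus different from one, then $\rho(H_c)>1$ for that loop or its reverse. Every memoryless anchor then has a timing with $\rho(M)>1$. Extend the corresponding input to a smooth time-periodic section of $E$. The timing is a fixed point of the period map of (1).

Recall the invariant manifold theorem [14, Theorem III.7]. Suppose a fixed point of a smooth local diffeomorphism has eigenvalues outside the unit circle. It then has an unstable manifold, tangent to their generalized eigenspace, whose points approach it in backward time. It also has a $C^1$ center-stable manifold of positive codimension containing every point whose forward orbit stays close to it.

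Here the derivative of the period map induces $M$ normal to $TN$, so the unstable manifold is not contained in $TN$. There are therefore solutions that start arbitrarily near the periodic motion, remain in a compact set, and reach a fixed distance from $TN$. This proves the instability and the necessity claimed in Theorem 1.

### D. Local Stability of $TN$

For a gain $k(t)\ge1$, use the anchor with

$$K=k^2I,\qquad S=(2k-\dot k/k)I. \tag{9}$$

When $k\equiv1$, the linear part of (5) reads $\ddot x+2\dot x+x=0$ in a parallel frame. Then $\rho(M)=e^{-T}\rho(H_c)^n$ for every timing, which completes the proof of (3).

For general $k$, put $\hat x=x+p/k$. Equations (5) and (9) become

$$D_tx=k(\hat x-x),\qquad D_t\hat x=-k\hat x+O(|w|^2).$$

Suppose a metric on $\nu$ and a function $\beta(z,\dot z)\ge0$ satisfy

$$\tfrac{d}{dt}|\xi|^2\le2\langle\xi,D_t\xi\rangle+\beta|\xi|^2 \tag{10}$$

for all sections $\xi$ along the motion. While $k$ is bounded and $w$ is small, $V=|x|^2+|\hat x|^2$ then obeys

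$$\dot V\le(\beta-k)V+CV^{3/2}. \tag{11}$$

To finish Theorem 1, assume all holonomy eigenvalues have modulus one. Piecewise smooth loops can be reparametrized smoothly, so the $H_c$ based at one point form a group. The lemma gives an invariant flag in the complexified fiber. On each successive quotient the group has compact closure, so it preserves a Hermitian metric. Parallel transport extends the flag and these metrics over $N$.

Split the flag smoothly as $\nu\otimes\mathbb C=\bigoplus_i\nu_i$. Then $D=D^0+\Theta$, where $D^0$ preserves each $\nu_i$ and its metric, and the one-form $\Theta$ is strictly block upper triangular. Multiply the norm on $\nu_i$ by $\epsilon^{-i}$. For small $\epsilon$ this makes $\|\Theta(\dot z)\|\le1/4$ on a given compact $\mathcal K$, so (10) holds there with $\beta=1/2$.

With $k\equiv1$, (11) now gives $\dot V\le-V/4$ for small $V$. The metric depends on $\mathcal K$, but the anchor does not. The anchor is therefore universal, which proves Theorem 1.

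For Theorem 2, fix any metric $h$ on $\nu$ and any smooth $\beta(z,\dot z)\ge\|D_{\dot z}h\|$, so that (10) holds. Let

$$\dot k=1+\beta(z,\dot z)-k,\qquad k(0)\ge1.$$

Then (9) is a smooth function of $(z,\dot z,k)$, and $1\le k\le\max\{k(0),\,1+\max_{\mathcal K}\beta\}$. Inequality (11) gives

$$\tfrac{d}{dt}\big(e^{-k}V\big)\le\big(-1+C\sqrt V\big)e^{-k}V.$$

Because $k$ is bounded, $V$ decays exponentially from all sufficiently small initial values. This proves Theorem 2.

## II. Implementation in a Spatial Quadruped

### A. The Holonomy of a Rigid Torso

Split the angular momentum as $I_B\Omega=\ell\gamma+m$ with $m\perp\gamma$. Equation (4) gives $\dot\ell=u$ and $\dot m=m\times\Omega+\tau$. Setting $v=\gamma\times I_B^{-1}m$ yields

$$\dot\gamma=\ell X(\gamma)+v,\qquad X(\gamma)=\gamma\times I_B^{-1}\gamma. \tag{12}$$

The map $m\mapsto v$ is an isomorphism of $\gamma^\perp=T_\gamma S^2$. Indeed, $v=0$ makes $I_B^{-1}m$ parallel to $\gamma$, so $m\cdot I_B^{-1}m=0$ and $m=0$.

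Thus $\dot v$ does not involve $u$, and $\tau$ can assign its tangential part to be any smooth function of $(\gamma,v,\ell)$. The set $T\mathcal P$ is $\{(\gamma,v)=(y,0)\}$. The resulting torque vanishes there exactly when the assigned $\dot v$ does.

Motions tangent to $E$ are those with $v=0$. Let $\phi$ be the pitch angle, so that $\ell=I_2\dot\phi$ on $T\mathcal P$, and let $\xi=(\gamma_1,\gamma_3)$. Linearizing (12) gives the parallel transport

$$\frac{d\xi}{d\phi}=J(P-I)\xi,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad P=\mathrm{diag}\Big(\frac{I_2}{I_1},\frac{I_2}{I_3}\Big).$$

The holonomy of one revolution has eigenvalues $e^{\pm2\pi\sigma}$, where

$$\sigma^2=\frac{(I_2-I_1)(I_3-I_2)}{I_1I_3}.$$

They leave the unit circle exactly when $I_2$ is strictly intermediate. Theorem 1 now gives the first assertion of Theorem 3.

For example, a uniform box with length, width and height in the ratio $3:2:1$ has $\sigma^2=3/13$. Under any memoryless anchor, some timing amplifies its roll and yaw errors by more than 20 per revolution.

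### B. The Intermediate Axis

Suppose $\sigma^2>0$ and fix a memoryless anchor. Theorem 1 supplies a timing $\phi_*(t)$ with $\rho(M)>1$. Extend $\phi$ smoothly to a neighborhood of $\mathcal P$. Choose a smooth time-periodic function $\chi(t,R)$ that equals $\sin(\phi-\phi_*(t))$ near $\mathcal P$, and use the template

$$u=I_2(\ddot\phi_*+\dot\phi_*-\chi)-\ell .$$

Since $\dot\ell=u$, the pitch momentum is bounded along every solution.

Along a solution that converges to $T\mathcal P$, the errors $e_1=\phi-\phi_*$ and $e_2=\ell/I_2-\dot\phi_*$ eventually satisfy

$$\dot e_1=e_2+o(1),\qquad \dot e_2=-e_2-\sin e_1.$$

On $T\mathcal P$ this is exactly the damped pendulum, so the cycle $\phi_*$ attracts almost all of $T\mathcal P$.

The limit set of a bounded solution of an asymptotically autonomous equation is connected and chain recurrent for the limiting equation [15]. The chain recurrent set of the damped pendulum consists of its two equilibria. Hence every solution that converges to $T\mathcal P$ converges to one of the cycles $e_1=0$ and $e_1=\pi$.

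Both cycles have a multiplier outside the unit circle, the first because $\rho(M)>1$ and the second because the inverted pendulum is a saddle. The initial states converging to them lie in countably many preimages of two center-stable manifolds of positive codimension. The period map is a diffeomorphism onto its image, so these states form a null set. This proves Theorem 3(a) and disproves the conjecture of [3].

For the particular controller of [3], an autonomous template suffices. Its linearized equations in $(\xi,m)$ have coefficients affine in $\dot\phi$. With $\phi$ as the independent variable, they converge as $\dot\phi\to\infty$ to a system with top block row $[\,J(P-I)\ \ 0\,]$. Fast steady pitching therefore has $\rho(M)>1$. Under $u=\ell_*-\ell$ with $\ell_*$ large, any solution converging to $T\mathcal P$ converges to that cycle. The center-stable manifold of its return map again confines such solutions to a null set.

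### C. An Extreme Axis

Suppose $I_2$ is strictly the largest or smallest moment. Near $y$ the template then only rotates the error, but elsewhere it can push $\gamma$ away from $y$. The anchor below commutes with the rotation and uses negative damping to eject the state from the remaining region.

Put $a_j=|I_j^{-1}-I_2^{-1}|^{1/2}$ and $x=a_1\gamma_1+ia_3\gamma_3$. This is a complex coordinate near $y$, and along $X$ it satisfies $\dot x=\pm ia_1a_3\gamma_2x$.

A smooth embedding of a closed disc of $S^2$ into a sphere extends to a diffeomorphism [16, Ch. 8]. So identify $S^2$ with the Riemann sphere, with coordinate $\zeta$, in such a way that $y$ is $\infty$ and $\zeta=\mathrm{const}/x$ on $|\zeta|\ge1/2$. Write $r=|\zeta|$, let $Z=i\zeta$ be the rotation field, and call $\{r\le1\}$ the *cap*. Using a cutoff,

$$X=gZ+X_0,$$

where $g$ is a smooth real function and $X_0$ is supported in $\{r<1\}$.

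Choose the following smooth, rotation-invariant data.

- A metric on $S^2$ that is Euclidean for $r\le5$.
- A potential $\Phi(r)$ that is constant on the cap, has $\Phi'<0$ for $1<r<\infty$, and has a nondegenerate minimum at $y$. Put $F_0=\max|\mathrm{grad}\,\Phi|$ and $v_*=\sqrt{2(\Phi(2)-\Phi(3))}$.
- A damping coefficient $\kappa=-\chi_1(r)+\kappa_0\chi_2(r)(1+|v|^2)$, with $\kappa_0>\max\{\pi,2F_0/v_*\}$ and $0\le\chi_1,\chi_2\le1$. Take $\chi_1=1$ for $r\le1$ and $\chi_1=0$ for $r\ge2$. Take $\chi_2>0$ exactly when $r>2$, and $\chi_2=1$ for $r\ge3$.

Let $\ddot\zeta=\Gamma(\zeta,\dot\zeta)$ be the coordinate form of

$$\nabla_t\dot\gamma=-\mathrm{grad}\,\Phi-\kappa\dot\gamma, \tag{13}$$

with $\kappa$ evaluated at $(\gamma,\dot\gamma)$. Choose $\tau$ so that the closed loop is

$$\dot\zeta=v+\ell\,(ig\zeta+X_0),\qquad \dot v=\Gamma(\zeta,v)+i\ell g\,v. \tag{14}$$

This vector field is the sum of (13), a multiple of the tangent lift of $Z$, and a term supported over the cap. It is therefore smooth on $TS^2$ and vanishes at $(y,0)$. There is no finite escape, since $\frac{d}{dt}|v|\le|v|+F_0$.

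While $r\ge1$, rotating a solution of (14) back through the angle $\int\ell g\,dt$ gives a solution of (13). The point $(y,0)$ is exponentially stable for (13), so the anchor is universal.

Define the energy $\eta=\frac12|v|^2+\Phi$, the angular momentum $\mu=\langle Z,v\rangle$, and, in the Euclidean region, the radial momentum $n=\langle\zeta,v\rangle$. For every template,

$$\dot\eta=-\kappa|v|^2,\qquad \dot\mu=-\kappa\mu\qquad(r\ge1), \tag{15}$$

$$r\dot r=n,\qquad \dot n=|v|^2-r\Phi'(r)-\kappa n\qquad(1\le r\le4). \tag{16}$$

Take $\mathcal Z=\{\mu=0\}$, which is closed and null. Consider a solution with $\mu(0)\ne0$ and bounded $\ell$.

*Step 1: outward motion is captured.* Suppose that $1<r\le2$ and $n>0$ at some time. As long as $n>0$ and $r\le4$, the radius increases, so $-r\Phi'\ge f_0$ for some $f_0\in(0,1]$. Then (16) gives

$$\dot n\ge(f_0-\kappa_0n)(1+|v|^2).$$

Thus $n$ stays above a positive constant, and the solution crosses the annulus $3\le r\le4$.

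If $|v|\ge v_*$ throughout this crossing, then

$$\frac{d}{dt}\arctan|v|\le F_0-\kappa_0|v|\le-\frac{\kappa_0}{2}|v|\le-\frac{\kappa_0}{2}\dot r .$$

This would make $\arctan|v|$ fall by more than $\pi/2$, which is impossible. So at some time $|v|<v_*$ and $r\ge3$, and hence $\eta<\Phi(2)$. The set $\{\eta<\Phi(2)\}$ lies in $\{r>2\}$ and is forward invariant by (15).

*Step 2: every solution that visits $\{r<2\}$ is captured.* Suppose such a solution never meets the hypothesis of Step 1. Then $r$ never increases while it lies in $(1,2]$. There are two cases.

In the first case the solution never meets the cap, so it eventually stays in $1<r<2$. There $-1\le\kappa\le0$ and $n\le0$. By (15), $|\mu|\ge\mu_0>0$, so $|v|\ge\mu_0/2$. Then (16) gives $\dot n\ge\mu_0^2/4+r\dot r$. Integration yields $n\to+\infty$, a contradiction.

In the second case the solution stays in the cap from the first time it meets it. At that time $\mu\ne0$ by (15), so $v\ne0$. In the cap, (14) gives $|v|=Ce^t$ with $C>0$, and

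$$\dot n=|v|^2+n+\ell\langle X_0,v\rangle\ge|v|^2-C'|v|.$$

Hence $n$ grows like $e^{2t}$, which contradicts $|n|\le|v|$.

*Step 3: convergence.* By Steps 1 and 2 the solution eventually stays in $\{r\ge2\}$. After the rotation is removed it solves (13) with nonincreasing energy. By LaSalle's principle its limit set consists of orbits in $\{r\ge2\}$ on which $\kappa|v|^2=0$.

If such an orbit meets $\{r>2\}$, it is at rest for an interval of time, so it is the equilibrium $(y,0)$. Otherwise it has $r\equiv2$ and $n\equiv0$, which (16) forbids. The solution therefore converges to $(y,0)$, and does so exponentially. This proves Theorem 3(b).

### D. An Anchor with One Filter

Now let $I_B$ be arbitrary. Let $\varphi_s$ be the flow of $X$ on $S^2$, which fixes $y$. Introduce

$$\dot s=\ell-s,\qquad \tilde\gamma=\varphi_{-s}(\gamma).$$

A vector field is preserved by its own flow, so (12) gives

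$$\dot{\tilde\gamma}=(\ell-\dot s)X(\tilde\gamma)+T\varphi_{-s}\,v=sX(\tilde\gamma)+T\varphi_{-s}\,v .$$

For each $s$, the map $(\gamma,v)\mapsto(\tilde\gamma,\dot{\tilde\gamma})$ is thus a diffeomorphism of $TS^2$ that fixes $(y,0)$ and does not involve $\ell$.

A second differentiation introduces $\ell$ and $\dot v$, but not $u$. The tangential part of $\dot v$ enters through the invertible map $T\varphi_{-s}$. A smooth torque $\tau(\gamma,v,\ell,s)$, vanishing on $T\mathcal P$, can therefore impose

$$\nabla_t\dot{\tilde\gamma}=-\mathrm{grad}(1-y\cdot\tilde\gamma)-\dot{\tilde\gamma} \tag{17}$$

in the round metric.

The template does not appear in (17), which is the damped spherical pendulum. By the total energy argument of [4], every solution tends to the exponentially stable point $(y,0)$ or to the hyperbolic saddle $(-y,0)$. The stable manifold of the saddle has codimension two, and it is closed because it is the complement of an open basin.

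Let $\mathcal Z$ be its preimage in $TSO(3)\times\mathbb R$. If $\ell$ is bounded, so is $s$, and the changes of variables and their inverses are uniformly Lipschitz near $(y,0)$. The local estimate and the exponential convergence outside $\mathcal Z$ therefore pass to $(\gamma,v)$. This proves Theorem 3(c).

### E. Flywheels, Tails and Spines

A rigid torso must make full revolutions to have nontrivial holonomy. One extra joint removes this requirement.

Let $\psi$ be the angle of a joint that preserves the robot's left-right mirror symmetry. The angular momentum about the center of mass, in the torso frame, is

$$\Pi=I_B(\psi)\Omega+\alpha(\psi)\dot\psi\,y .$$

The locked inertia $I_B(\psi)$ has a pitch moment $I_2(\psi)$ and a roll-yaw block $I_\perp(\psi)$. Let the template command the pitch torque and the joint torque, while the anchor supplies $\tau\perp\gamma$ as before. Then $N=\{\gamma=y\}$ has coordinates $(\phi,\psi)$, and $TN$ is invariant by symmetry.

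The template's forces are exactly those that do no work on rigid rotations about axes perpendicular to $\gamma$. Hence $E$ consists of the velocities with $\Pi=\ell\gamma$. Put $P=I_2I_\perp^{-1}$. Linearizing $\dot\gamma=\gamma\times\Omega$ along $E$, with $\ell=I_2\dot\phi+\alpha\dot\psi$, gives

$$d\xi=J\Big[(P-I)\,d\phi+\frac{\alpha}{I_2}P\,d\psi\Big]\xi .$$

The curvature of this connection is $JW\,d\phi\wedge d\psi$, where

$$W=\frac{dP}{d\psi}-\frac{\alpha}{I_2}(JP-PJ).$$

The matrix $W$ is symmetric, so $JW$ has eigenvalues $\pm\sqrt{-\det W}$. The holonomy of a coordinate square of side $\epsilon$ is $I\pm\epsilon^2JW+O(\epsilon^3)$. If $\det W<0$, its spectral radius exceeds one for all small $\epsilon$. Theorem 1 then gives the following.

**Corollary.** *If $\det W<0$ at a posture, every memoryless anchor is destabilized by periodic motions confined to any prescribed neighborhood of that posture.*

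For a pitch flywheel, $P$ is constant and $\alpha\ne0$. Then $W$ is traceless, and it is nonzero whenever the two principal moments of $I_\perp$ differ. The corollary applies in that case, however the three moments are ordered.

For a tail or spine whose postures $\pm\psi$ are mirror images in the dorsal plane, $P(0)$ is diagonal and $P'(0)$ is off-diagonal. Then $\det W(0)=-W_{12}(0)^2$, so the corollary applies at the straight posture unless this one number vanishes.

### F. Toe Forces

Following [3], let $f_+$ and $f_-$ be the sum and difference of the two toe forces. Let $r_0$ point from the center of mass to the midpoint of the toes, and let $k_0\parallel y$ point from there to the left toe. The moment on a rigid torso, in the stance frame, is $r_0\times f_++k_0\times f_-$.

The template and the lateral controller determine $f_+$, and hence $u=y\cdot(r_0\times f_+)$. Since $k_0\times f_-$ ranges over all of $y^\perp$, the force $f_-$ can make the other two components equal to $R^T\tau$. With this allocation (4) is exact. Parts (b) and (c) of Theorem 3 thus apply to toe-force templates in stance.

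The destabilizing cycle of Section II-B can also be produced by toe forces. A body of mass $m_0$ at constant height $h_0$ and fore-aft offset $p_x$, under gravity $g_0$, receives the pitch torque $u=m_0(g_0p_x-h_0\ddot p_x)$. This hyperbolic linear equation has a periodic solution $p_x$ for every periodic $u$.

## III. Assumptions

1. Anchors are smooth and do not measure $u$. Discontinuous feedback is not covered by the negative results. Nor is feedback that uses $u$ to redirect the template's forces, which amounts to changing $E$.

2. Theorem 1 assumes that the template actuates all of $TN$. The positive results remain valid for templates that use only part of $E$. The negative results require the destabilizing timing to be feasible. Theorem 3(a) concerns the orientation model in which the conjecture of [3] is posed.

3. Each destabilizing motion is bounded, but its speed depends on the anchor. If $\mathcal K$ is known in advance, (11) shows that a constant gain $k>\max_{\mathcal K}\beta$ works locally. If a rigid torso's pitch is confined to an arc, the holonomy is trivial, and Theorem 1 gives a universal memoryless anchor on that arc for every inertia.

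4. The constructed anchors use the exact model and have no torque limit. Theorems 1 and 2 are local in the transverse variables. Almost global convergence is proved only for the rigid torso.

5. As in [3], the legs are massless and the stance toes can exert arbitrary forces. Sections II-C and II-D use only that $\ell(t)$ is bounded and measurable, so they allow switching templates and impulsive pitch torques. Flight phases, in which $\tau$ is unavailable, are not treated.

6. When $I_2$ equals $I_1$ or $I_3$, a universal memoryless anchor exists and Theorem 3(c) applies. An almost global memoryless anchor is not claimed in that case.
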